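# Universal Simulation of Markov Sources with a $\bar\rho$ Fidelity Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how large the conditional entropy of a simulated sequence, given the training sequence, can be when its law must stay within Hamming $\bar\rho$–distance $D$ of an unknown Markov source. For memoryless sources, Merhav and Weinberger gave a single–letter answer. We determine the answer for every asymmetric, positively correlated binary Markov source, as a series in Fibonacci polynomials that is valid exactly up to an explicit critical distortion. In this range the optimum is attained universally, but by no hidden Markov output law, and it has no single–letter expression. The method extends to open families of nearly memoryless sources on larger alphabets. With three letters the tradeoff has infinitely many phase transitions, and with eleven letters they are dense in an interval.**

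## I. Introduction

A simulator turns purely random bits into data that imitate a source. The case of a known source is treated in [5], [13]. In the universal version, due to Merhav and Weinberger [9], the simulator sees only a training sequence $X^m$. It must produce a sequence $Y^n$ that follows the same source while depending on $X^m$ as little as possible. Markov sources of unknown order were considered in [8].

In [10] (see also the journal version [11]), the output law was allowed to deviate from the source, and $H(Y^n|X^m)$ was maximized under a bound on the deviation. For a distance between conditional distributions, a single–letter formula was given there for both memoryless and Markov sources. For Ornstein's $\bar\rho$–distance only memoryless sources were solved, and the authors remarked that memory appeared to be an obstacle.

Here we ask what the optimal output law for a Markov source looks like under the $\bar\rho$–distance. For an asymmetric, positively correlated binary source and small distortion, it preserves the joint law of the runs of two or more ones, and redraws the isolated ones between them at a higher density. This gives an exact formula for the tradeoff, together with its exact range of validity (Section III). The formula shows that the obstacle noted in [10] is inherent: no hidden Markov output is optimal, and no single–letter expression exists (Section IV). For larger alphabets, arbitrarily weak memory can make the second derivative of the tradeoff jump on a dense subset of an interval (Section V).

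The closest precedent for our formula is Gray's evaluation of the rate–distortion function of a binary Markov source below a critical distortion [4]. Ellis showed that $\bar\rho$–optimal couplings of Markov chains need not be Markov [2]. Our converse uses a law with a Lipschitz logarithm, as do Polyanskiy and Wu [12], and our direct part adapts an induction of Feder and Mihail [3]. The meaning of single–letterization was raised by Körner [7]. Negative results for other quantities have been obtained from undecidability [1], and from o–minimality or differential transcendence (see [16], and the work of Mergen discussed in [17]).

## II. Notation and Problem Formulation

Logarithms are natural, $h_2$ is the binary entropy function, and $\mathrm{KL}$ denotes divergence. Let $\mathcal P$ be the class of stationary first–order Markov sources on a finite alphabet $\mathcal A$ whose transition probabilities are all positive. For $P\in\mathcal P$, we write $P^n$ for the law of $n$ consecutive symbols and $H$ for the entropy rate. For two laws on $\mathcal A^n$, $\bar\rho$ is the minimum, over their couplings, of the expected fraction of positions in which the sequences differ.

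As in [10], the supply of random bits is unlimited. A simulation scheme is therefore a channel from $X^m$ to $Y^n$ that does not depend on $P$. We seek schemes with two properties:

C1. The law $Q^n$ of $Y^n$ satisfies $\bar\rho(P^n,Q^n)\le D$ for all large $m,n$.

C2. Subject to C1, $H(Y^n|X^m)/n$ is asymptotically maximal for every $P\in\mathcal P$.

Define
$$\gamma_n(D)=\max\{H(Q)/n:\ \bar\rho(P^n,Q)\le D\},\qquad \gamma(D)=\lim_{n\to\infty}\gamma_n(D).\tag{1}$$
A routine argument reduces the simulation problem to the evaluation of $\gamma$.

*Proposition 1:* The limit in (1) exists and is concave and nondecreasing. Under C1, $H(Y^n|X^m)\le n\gamma_n(D)$ for large $m,n$. For each $D>0$, some scheme satisfies C1 and $H(Y^n|X^m)/n\to\gamma(D)$ as $m,n\to\infty$, for all $P\in\mathcal P$.

*Proof.* Each $\gamma_k$ is concave and nondecreasing. Cutting a coupling into $j=\lfloor n/k\rfloor$ blocks gives
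$$n\gamma_n(D)\le jk\,\gamma_k\big(nD/(jk)\big)+k\ln|\mathcal A|.$$
Hence $\gamma_n\to\inf_k\gamma_k$. By concavity, the convergence is locally uniform on $D>0$. The upper bound is just $H(Y^n|X^m)\le H(Y^n)$.

Let $\hat P$ be the Markov law with a uniform initial state and the empirical transition probabilities of $X^m$. Let $\delta$ be the largest total variation error among its rows, so that $E\delta=O(m^{-1/2})$. Couple $P$ and $\hat P$ optimally one symbol at a time. The disagreement probabilities obey $e_{i+1}\le\delta+(1-p)e_i$, where $p$ is the smallest transition probability of $P$. Thus $\bar\rho(P^n,\hat P^n)\le(\delta+1/n)/p$, and the mean of this distance is $o(\epsilon)$ for $\epsilon=\min\{D/2,\ m^{-1/4}+n^{-1/2}\}$.

Draw $Y^n$ from the law of largest entropy within distance $D-\epsilon$ of $\hat P^n$. Convexity of $\bar\rho$ and the triangle inequality give C1. With probability tending to one, the chosen law has entropy at least $n\gamma_n(D-2\epsilon)$. ∎

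We also need some notation for hard–core laws. Let $V$ be a finite set of integers carrying positive *activities* $\mathbf z=(z_i)$. The *hard–core law* gives probability $\prod_{i\in S}z_i/Z_V(\mathbf z)$ to each $S\subseteq V$ that contains no two consecutive integers. Put $r_i=r_i'=0$ for $i\notin V$, and for $i\in V$ put
$$r_i=\frac{z_i}{1+r_{i-1}},\qquad r'_i=\frac{z_i}{1+r'_{i+1}},\qquad o_i=\frac{z_i}{(1+r_{i-1})(1+r'_{i+1})}.\tag{2}$$
Then $1+r_i$ is the ratio of the normalizers of $V\cap(-\infty,i]$ and $V\cap(-\infty,i-1]$, and symmetrically for $r'_i$. It follows that $o_i$ is the odds of the event $i\in S$, and that $Z_V=(1+o_i)Z_{V\setminus\{i\}}$.

For a constant activity $u$, the recursion becomes $R_0=0$, $R_{k+1}(u)=u/(1+R_k(u))$. Write $\partial f=d\ln f/d\ln u$. Since $R_k\le u$, induction gives
$$0\le\partial(1+R_k)\le\frac u{1+u},\qquad \frac1{1+u}\le\partial R_{k+1}\le1.\tag{3}$$

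## III. Main Result

In this section and the next, $\mathcal A=\{0,1\}$, $a=P(1|0)$ and $b=P(0|1)$. We assume that $0<a<b$ and $a+b<1$. Up to renaming the letters, this covers all asymmetric, positively correlated binary sources in $\mathcal P$.

Define the Fibonacci polynomials by $F_1=F_2=1$ and $F_{g+1}(u)=F_g(u)+uF_{g-1}(u)$. Set
$$z=\frac{ab}{(1-a)^2},\qquad \theta=\frac{1-b}{1-a},\qquad \nu=\frac{ab^2}{a+b},$$
$$w_g=\frac{a^2b(1-b)^2}{a+b}\,(1-a)^{g-1}F_g(z),\qquad \Phi(\zeta)=\sum_{g\ge1}w_g\ln\frac{F_g(\zeta)}{F_g(z)}.$$
Note that $z<\theta<1$. Our formula is
$$G(D)=H+\min_{0<\zeta\le1}\Big\{\Phi(\zeta)-\nu\ln\frac\zeta z-D\ln\zeta\Big\}.\tag{4}$$

The series $\sum_gF_g(z)x^{g-1}=1/(1-x-zx^2)$ has radius of convergence greater than $1-a$, so $w_g$ decays exponentially. Differentiating this series in $z$ gives $z\Phi'(z)=\nu$. Since $\Phi$ is strictly convex in $\ln\zeta$, the quantity $D_\zeta=\zeta\Phi'(\zeta)-\nu$ increases strictly from $D_z=0$. For $z\le\zeta\le1$, the minimizer in (4) at $D=D_\zeta$ is $\zeta$, and
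$$G'(D_\zeta)=\ln(1/\zeta).\tag{5}$$
Finally, define $\zeta_1>0$, $\zeta_c$ and $D_c$ by
$$\frac{\zeta_1^2}{1+2\zeta_1}=\frac{\theta z}{1+2z},\qquad \zeta_c=\min\{\zeta_1,\ z/\theta^2\},\qquad D_c=D_{\zeta_c}.\tag{6}$$
Then $z<\zeta_c<\theta$, so $D_c>0$.

*Theorem 1:* (Converse): For $0\le D\le D_c$, we have $\gamma(D)\le G(D)$.

*Discussion:* (i) Together with Theorem 2 below, this shows that $\gamma(D)=G(D)$ if and only if $D\le D_c$. By Proposition 1, this value is attained universally. (ii) For $a=0.1$ and $b=0.5$, we get $\zeta_c=0.2$ and $D_c\approx0.061$. Over this range $\gamma$ rises from about $0.386$ to about $0.516$ nats. (iii) We do not determine $\gamma$ beyond $D_c$, nor for symmetric or negatively correlated binary sources.

The proof rests on the following lemma.

*Lemma 1:* Let $Q$ be a positive law on $\mathcal A^n$ and let $0<\zeta<1$. Suppose that changing one symbol multiplies $Q$ by at least $\zeta$ at positions $1<i<n$, and by at least $e^{-C}$ at positions $1$ and $n$. Define $\Delta$ by
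$$E_{P^n}\ln Q-E_Q\ln Q=n\Delta\ln(1/\zeta).$$
Then every law $Q'$ on $\mathcal A^n$ satisfies
$$H(Q')+\mathrm{KL}(Q'\|Q)\le H(Q)+n[\bar\rho(P^n,Q')-\Delta]\ln(1/\zeta)+2C.\tag{7}$$

*Proof.* The left side is $-E_{Q'}\ln Q$. Under an optimal coupling of $P^n$ and $Q'$, change the differing symbols one at a time. This bounds the left side by $-E_{P^n}\ln Q+n\bar\rho(P^n,Q')\ln(1/\zeta)+2C$, which is the right side. ∎

*Proof of Theorem 1.* Call a one at a position $1<i<n$ *isolated* if both its neighbors are zeros, and let $S(x)$ be the set of such positions in $x$. The *skeleton* of $x$ is obtained by turning these ones into zeros. A *gap* is a maximal run of zeros in the skeleton.

The sequences with a given skeleton are obtained by placing ones at nonconsecutive positions of the gaps, avoiding the first and last position of each gap. Every such one multiplies $P^n$ by $z$. Given the skeleton, $S$ therefore has a hard–core law with activity $z$, and a gap of length $g$ contributes the factor $F_g(z)$ to its normalizer.

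For $z\le\zeta\le1$, let $Q_\zeta$ have the same law of the skeleton as $P^n$, but activity $\zeta$. With $t=\zeta/z$ and $\phi_g=F_g(\zeta)/F_g(z)$,
$$Q_\zeta(x)=P^n(x)\,t^{|S(x)|}\prod_{\text{gaps}}\phi_g^{-1}.\tag{8}$$

Away from the ends, a gap of length $g$ corresponds to a word $11v11$, where $v$ has length $g$, begins and ends with a zero, and avoids $11$. These words have total probability $w_g$. Hence the expected number of such gaps, divided by $n$, tends to $w_g$. It is also exponentially small in $g$, uniformly in $n$, because $v$ avoids $11$.

Under $Q_\zeta$, a gap of length $g$ contains $m_g=\zeta F_g'(\zeta)/F_g(\zeta)$ ones on average, and its content has entropy $\ln F_g(\zeta)-m_g\ln\zeta$. Summing over the gaps gives
$$\Delta_n:=\frac{E_{Q_\zeta}|S|-E_{P^n}|S|}{n}\to D_\zeta,\qquad \frac{H(Q_\zeta)}n\to G(D_\zeta).\tag{9}$$
Since $\ln Q_\zeta-|S|\ln\zeta$ depends only on the skeleton, $\Delta_n$ is the number $\Delta$ of Lemma 1. It remains to verify the hypothesis of that lemma for $\zeta\le\zeta_c$.

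We first show that, for all $g,h\ge1$,
$$1\le\frac{\phi_{g+1}}{\phi_g}\le t^{1/2},\qquad \phi_4\le\frac{\phi_{g+h+2}}{\phi_g\phi_h}\le t^{3/2}.\tag{10}$$
The first pair of bounds follows by integrating (3) over $z\le u\le\zeta$, since $F_{g+1}/F_g=1+R_{g-1}$. For the second pair, put $r=R_{g-1}(u)$ and $s=R_{h-1}(u)$. The identity $F_{g+h+2}=F_{g+2}F_{h+1}+uF_{g+1}F_h$ yields
$$\begin{aligned}\frac{F_{g+h+2}}{F_gF_h}&=(1+r)(1+s)+u(1+r)+u(1+s)\\&=F_4+(1+u)r+(1+u)s+rs,\end{aligned}$$
where $F_4=1+2u$. By (3), for $u\le1$ each term in the first line has $\partial\le3/2$. Each nonzero term following $F_4$ in the second line has $\partial\ge1\ge\partial F_4$. Integration proves (10).

Now change $x_i$ from $0$ to $1$, where $1<i<n$. Before the change, each neighbor of $i$ is a zero (0), an isolated one (I), or a one that is not isolated (N). The change multiplies $P^n$ by $z$, $\theta$ or $\theta^2/z$ when zero, one or two neighbors are ones, respectively. Each neighbor of type I leaves $S$. Equations (8) and (10) give the following complete list.

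| Neighbors | Gap lengths | Factor in $Q_\zeta$ | Lower bound | Upper bound |
|---|---|---|---|---|
| 0, 0 | unchanged | $\zeta$ | $\zeta$ | $\zeta$ |
| 0, N | $g+1\to g$ | $\theta\,\phi_{g+1}/\phi_g$ | $\theta$ | $\theta t^{1/2}$ |
| 0, I | $g+h+2\to g,h$ | $\dfrac\theta t\dfrac{\phi_{g+h+2}}{\phi_g\phi_h}$ | $\theta\phi_4/t$ | $\theta t^{1/2}$ |
| N, N | $1\to$ none | $\theta^2/z$ | $\theta^2/z$ | $\theta^2/z$ |
| N, I | $g+2\to g$ | $\dfrac{\theta^2}\zeta\dfrac{\phi_{g+2}}{\phi_g}$ | $\theta^2/\zeta$ | $\theta^2/z$ |
| I, I | $g+h+3\to g,h$ | $\dfrac{\theta^2}{\zeta t}\dfrac{\phi_{g+h+3}}{\phi_g\phi_h}$ | $\theta^2\phi_4/(\zeta t)$ | $\theta^2/z$ |

By (6), $\zeta\le\zeta_c$ implies
$$\theta\ge\zeta,\qquad \theta\phi_4/t\ge\zeta,\qquad \theta^2/z\le1/\zeta,\qquad \theta t^{1/2}\le1.$$
Every factor thus lies in $[\zeta,1/\zeta]$, which covers changes in both directions. Changing an end symbol alters $|S|$ by at most one and one gap length by at most two, so it changes $\ln Q_\zeta$ by a bounded amount. Lemma 1 and (9) now give $\gamma(D_\zeta)\le G(D_\zeta)$. ∎

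*Theorem 2:* (Direct): For all $D\ge0$, we have $\gamma(D)\ge G(D)$. The inequality is strict for every $D>D_c$.

We must show that $Q_\zeta$ can be reached from $P^n$ by adding ones and never removing any. This is not automatic, since a one blocks its neighbors. On three consecutive positions, the middle one is occupied with probability $u/(1+3u+u^2)$, which decreases for $u>1$. The next lemma shows that no such obstruction exists for activities up to $1$. Unequal activities are included for use in Section V.

*Lemma 2:* Let $0<z_i<\zeta\le1$ for $i\in V$, and put $\alpha_i=\ln(\zeta/z_i)$. Suppose that
$$2\zeta\max_i\alpha_i\le(1+\zeta)\min_i\alpha_i,$$
as is always the case when the $z_i$ are equal. Then hard–core sets $S$, with activities $\mathbf z$, and $S'$, with constant activity $\zeta$, can be coupled so that $S\subseteq S'$.

*Proof.* By Strassen's theorem [14], such a coupling exists if $Ef(S)\le Ef(S')$ for every increasing $f$. Interpolate with the activities $z_ie^{v\alpha_i}$, $0\le v\le1$. Let $\xi_i$ be the indicator that $i$ is occupied, and let $N=\sum_i\alpha_i\xi_i$. Since $dEf/dv=\mathrm{Cov}(f,N)$, it suffices to show that this covariance is nonnegative.

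Put $\delta_i=d\ln(1+r_i)/dv$. For $i\in V$, (2) gives
$$\delta_i=\frac{r_i}{1+r_i}(\alpha_i-\delta_{i-1}).$$
By induction, $0\le\delta_i\le\frac\zeta{1+\zeta}\max_j\alpha_j\le\frac12\min_j\alpha_j$. The same holds for $\delta'_i=d\ln(1+r'_i)/dv$. Therefore
$$\beta_i:=E[N|\xi_i=1]-E[N|\xi_i=0]=\frac{d\ln o_i}{dv}=\alpha_i-\delta_{i-1}-\delta'_{i+1}\in[0,\alpha_i].$$

We now induct on $|V|$, the cases $|V|\le1$ being clear. Given $\xi_i$, the remaining positions have a hard–core law on a smaller set, and $f$ is still increasing. The conditional covariance is thus nonnegative. With $c_i=\mathrm{Cov}(f,\xi_i)$, the law of total covariance gives
$$\sum_j\alpha_jc_j=\mathrm{Cov}(f,N)\ge\beta_ic_i\qquad\text{for every }i\in V.$$
If all $c_j$ were negative, the left side would be strictly less than $\alpha_ic_i\le\beta_ic_i$, a contradiction. So some $c_i$ is nonnegative, and then so is $\mathrm{Cov}(f,N)$. ∎

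*Proof of Theorem 2.* At $D=0$ both sides equal $H$. Let $z<\zeta\le1$. Lemma 2, applied conditionally on the skeleton, gives $\bar\rho(P^n,Q_\zeta)\le\Delta_n$. By (9), $\gamma(D_\zeta)\ge G(D_\zeta)$. Beyond the distortion corresponding to $\zeta=1$, $G$ is constant and $\gamma$ is nondecreasing. It remains to prove strictness at $D_\zeta$ for $\zeta_c<\zeta\le1$.

If $\zeta>z/\theta^2$, consider the pattern $11?11$. Otherwise $\zeta>\zeta_1$, and we consider $1101?011$. By the table, the $Q_\zeta$–odds of a one at the free position are $\theta^2/z>1/\zeta$ in the first case and $\theta\phi_4/t<\zeta$ in the second, whatever the symbols outside the pattern. The less likely value therefore has a probability $p$ with $h_2'(p)>\ln(1/\zeta)$.

Cut the sequence into blocks of the length of the pattern. Condition on all symbols except those at the free positions of the blocks that match it. The remaining symbols are i.i.d. The words $11111$ and $11011011$ have positive probability and are unaffected by redrawing isolated ones. Along a subsequence, the expected number of matching blocks is therefore $(c+o(1))n$ with $c>0$.

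Replacing $p$ by $p+\epsilon$ at the free positions gives
$$\gamma(D_\zeta+c\epsilon)\ge G(D_\zeta)+c\,[h_2(p+\epsilon)-h_2(p)].$$
Suppose that $\gamma(D_\zeta)=G(D_\zeta)$. Then the right derivative of $\gamma$ at $D_\zeta$ exceeds $\ln(1/\zeta)$. Its left derivative is at most $\ln(1/\zeta)$, by (5) and $\gamma\ge G$. This contradicts concavity. ∎

## IV. Structure of the Optimum

For the conditional distance of [10], a Markov source has a Markov optimal output and a single–letter tradeoff. We show that both properties fail under $\bar\rho$ for every source of Section III.

For $u>0$, define $q=q(u)\in(-1,0)$ by $u=-q/(1+q)^2$. Then $|q|$ increases with $u$, and solving the Fibonacci recursion gives
$$F_g(u)=\frac{1-q^g}{(1-q)(1+q)^{g-1}}.\tag{11}$$

*Theorem 3:* Let $0<D\le D_c$. No stationary finite–state hidden Markov process $Q$ has both entropy rate $\gamma(D)$ and $\limsup_n\bar\rho(P^n,Q^n)\le D$.

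*Proof.* Suppose that $Q$ has both properties, and write $D=D_\zeta$. By (7) and (9), $\mathrm{KL}(Q^n\|Q_\zeta)=o(n)$.

Fix $g$. Up to end effects, the number of gaps of length $g$ under $Q_\zeta$ is distributed as a count of words in the Markov source $P$. Given the skeleton, these gaps contain no ones independently, each with probability $1/F_g(\zeta)$. Let $\mathcal E$ be the event that the frequency of $110^g11$ differs from $w_g/F_g(\zeta)$ by more than a fixed amount. Large deviation bounds for Markov chains and for independent variables show that $Q_\zeta(\mathcal E)$ is exponentially small. Hence
$$Q^n(\mathcal E)\le\frac{\mathrm{KL}(Q^n\|Q_\zeta)+\ln2}{\ln(1/Q_\zeta(\mathcal E))}\to0.$$
By stationarity, $Q(110^g11)=w_g/F_g(\zeta)$.

For a hidden Markov process, these probabilities are a linear function of the $g$th power of a matrix, so their generating function is rational. Put $q=q(\zeta)$ and $q_0=q(z)$. By (11), that generating function is, up to scaling,
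$$\sum_{g\ge1}\frac{1-q_0^g}{1-q^g}\,x^g=\sum_{j\ge0}\left[\frac{xq^j}{1-xq^j}-\frac{xq_0q^j}{1-xq_0q^j}\right].$$
The right side is meromorphic and has a pole at every $q^{-j}$, unless $q_0$ is an integer power of $q$. But (6) and the identity $u/(1+2u)=|q(u)|/(1+q(u)^2)$ give
$$|q|>|q_0|>\frac z{1+2z}>\frac{\zeta^2}{1+2\zeta}=\frac{q^2}{(1+q^2)(1-|q|)^2}>q^2.$$
There are thus infinitely many poles, which contradicts rationality. ∎

Call a function *definable* if its graph is described by a first–order formula over the reals that uses $+$, $\times$, $<$, $\exp$ and arbitrary real constants. This includes every finite nest of optimizations over laws of finitely many random variables with bounded alphabets, with objectives and constraints built from entropies, divergences and polynomials. Single–letter expressions with cardinality bounds are therefore definable, and so are expressions with any fixed number of letters.

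*Theorem 4:* The function $\gamma$ is not definable on any open subinterval of $(0,D_c)$.

We use Wilkie's theorem [15]: every definable set is a coordinate projection of the zero set, in some $\mathbb R^N$, of a real polynomial in $x_1,\dots,x_N,e^{x_1},\dots,e^{x_N}$. The following consequence is known. We include a proof, based on the desingularization argument of [15].

*Lemma 3:* A definable real–analytic function $f$ on an interval satisfies an equation $\Pi(q,f,f',\dots,f^{(\ell)})=0$, where $\Pi$ is a nonzero polynomial.

*Proof.* Let $\mathcal X=\{p=0\}$ be a zero set as above, whose projection on $(x_1,x_2)$ is the graph of $f$. Let $\mathcal R$ be the ring generated by the $x_i$, the $e^{x_i}$ and the coefficients of $p$. It is countable and closed under differentiation. Call a *leaf* any connected component of a set on which some $p_1,\dots,p_k\in\mathcal R$ ($k\ge0$) vanish with independent gradients. There are countably many leaves, each an analytic manifold.

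Given $x\in\mathcal X$, take a leaf $M$ through $x$ with $k$ maximal. Cramer's rule provides vector fields tangent to $M$, with coefficients in $\mathcal R$, that span its tangent space at $x$. Suppose that $p|_M$ vanished to a finite order $j$ at $x$. Applying $j-1$ suitable fields to $p$ would give an element of $\mathcal R$ that vanishes at $x$ with a nonzero derivative along $M$. This contradicts maximality, so $M\subseteq\mathcal X$.

Since $x_1$ takes uncountably many values on $\mathcal X$, it is nonconstant on some leaf $M\subseteq\mathcal X$. Near a point where $dx_1|_M\neq0$, complete $x_1$ to local coordinates on $M$ by some of the other $x_i$, and hold those fixed. We obtain an analytic curve with $x_1=q$ and $x_2=f(q)$, whose velocity is rational in the $x_i$ and $e^{x_i}$. All derivatives of $f$ then lie in a field generated over $\mathbb R$ by $2N$ functions, so they are algebraically dependent. ∎

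*Proof of Theorem 4.* Suppose that $\gamma$ is definable on such an interval. By (5), so are $\zeta\mapsto D_\zeta$ and $\Phi'$ on the corresponding interval. By (11), so is
$$f(q)=\frac d{dq}\sum_gw_g\ln(1-q^g)=\sum_\omega\frac{c_\omega}{q-\omega},\qquad c_\omega=\sum_{g:\ \omega^g=1}w_g,\tag{12}$$
on a subinterval of $(-1,0)$. Here $\omega$ runs over the roots of unity. The coefficients $c_\omega$ are positive and decay exponentially in the order $k_\omega$ of $\omega$.

By Lemma 3 and analytic continuation, $f$ satisfies a polynomial differential equation $\Pi[f]=0$ in the unit disc. Choose $\Pi\ne0$ of least total degree. Let $f^{(\ell)}$ be the highest derivative occurring in it, and let $\Sigma$ be the partial derivative of $\Pi$ with respect to that argument. By minimality, $\Sigma[f]\not\equiv0$.

By the Borel–Cantelli lemma, almost every $\xi$ on the unit circle satisfies $|\xi-\omega|\ge\delta k_\omega^{-3}$ for all $\omega$ and some $\delta>0$. Fix such a $\xi$. As $q\to\xi$ nontangentially, $|q-\omega|$ is at least a constant times $|\xi-\omega|$. Each $f^{(i)}$ therefore has a nontangential limit $f^{(i)}(\xi)$, given by differentiating (12) termwise.

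Dirichlet's approximation theorem provides distinct roots of unity $\omega_j\to\xi$ with $|\xi-\omega_j|\le2\pi k_{\omega_j}^{-2}$. For some $\delta'>0$ independent of $j$,
$$|\omega_j-\omega|\ge\delta'k_\omega^{-3}\qquad(\omega\ne\omega_j).\tag{13}$$
Indeed, if $|\xi-\omega_j|\le\delta k_\omega^{-3}/2$, this is the triangle inequality. Otherwise $k_{\omega_j}^2<4\pi k_\omega^3/\delta$, and we use $|\omega_j-\omega|\ge4/(k_{\omega_j}k_\omega)$.

Write $f=f_j+c_{\omega_j}/(q-\omega_j)$. On the radius ending at $\omega_j$ we have $|q-\omega|\ge|\omega_j-\omega|/2$. By (13), $f_j$ is smooth on the closed radius, and each of its derivatives is bounded there uniformly in $j$. Dominated convergence gives $f_j^{(i)}(\omega_j)\to f^{(i)}(\xi)$.

Expand $\Pi[f]=0$ asymptotically along this radius in powers of $q-\omega_j$. The terms free of $c_{\omega_j}$ contribute no negative powers. Among the terms linear in $c_{\omega_j}$, only the one arising from the $\ell$th derivative reaches the power $-\ell-1$. The coefficient of that power therefore gives
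$$(-1)^\ell\,\ell!\;c_{\omega_j}\,\Sigma[f_j](\omega_j)+O(c_{\omega_j}^2)=0,$$
uniformly in $j$. Dividing by $c_{\omega_j}$ and letting $j\to\infty$, we obtain $\Sigma[f](\xi)=0$.

The Luzin–Privalov theorem [6] states that a holomorphic function in the disc vanishes identically if its nontangential limits vanish on a set of positive measure. Hence $\Sigma[f]\equiv0$, a contradiction. ∎

## V. Extension to Larger Alphabets

The binary tradeoff is analytic on $(0,D_c)$. With more letters, the last position of a gap can have its own activity. The optimal law then leaves the occupation probability of that position unchanged up to a threshold that depends on the whole gap. Each threshold produces a *phase transition*, by which we mean a point near which $\gamma'$ is continuous and at which it has unequal one–sided derivatives.

*Theorem 5:* Let $|\mathcal A|$ be $3$ or $11$. Every neighborhood of the uniform memoryless source contains a nonempty open set of sources in $\mathcal P$ with the following property.

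(a) If $|\mathcal A|=3$, then $\gamma$ has infinitely many phase transitions.

(b) If $|\mathcal A|=11$, then the phase transitions of $\gamma$ are dense in an interval.

*Proof. Step 1: The sources.* Take the label set $\mathcal L=\{0\}$ in (a) and $\mathcal L=\{-1,0,1\}$ in (b). Let $\mathcal A=\mathcal L^2\cup\{\#,*\}$, and call the letters of $\mathcal L^2$ *pairs*. The *active triples* are the *ordinary* triples $((s,t),(t,u),(u,v))$ and the *terminal* triples $((s,t),(t,0),\#)$. The outer letters of an active triple determine its middle letter.

The *activity* of an active triple is the factor by which $P^n$ changes when its middle letter is replaced by $*$. Call these replacements and their inverses *special*.

Fix $z_0\in(3/4,1)$, and put
$$\lambda=\ln(1/z_0),\qquad \eta=\lambda/1500,\qquad J=(z_0e^{\eta/2},\,z_0e^{3\eta}).$$
Let $r_*>1/2$ solve $r_*(1+r_*)=z_0$, and let $\psi(v)=\ln[(1+r_*e^v)/(1+r_*)]$. Since $\psi(0)=0$ and $\psi'(0)>1/3$, we can choose $0<\epsilon'<\epsilon<\eta/8$ such that
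$$2\zeta(\eta+4\epsilon)\le(1+\zeta)(\eta-4\epsilon)\qquad\text{for all }\zeta\in J,\tag{14}$$
$$\psi([-3\epsilon/2,\,3\epsilon/2])\supseteq[-\epsilon/2-\epsilon',\ \epsilon/2+\epsilon'].\tag{15}$$
Consider the open set of sources defined by three conditions:

A1. An ordinary triple with first label $s$ has an activity $z$ with $|\ln(z/z_0)-s\epsilon|<\epsilon'$.

A2. A terminal triple has an activity $y$ with $|\ln(y/z_0)-\eta|<2\epsilon$.

A3. A nonspecial change at a position $1<i<n$ alters $\ln P^n$ by less than $0.9\lambda$.

To see that this set is nonempty, assign the following costs to transitions out of a pair:
$$K((s,t),(t',u))=1\{t\ne t'\},\quad K((s,t),\#)=3+1\{t\ne0\},\quad K((s,t),*)=6.$$
A transition from $\#$ or $*$ costs $0$ if it leads to a pair, and $3$ otherwise. The possible values of $K(x_1,x_2)+K(x_2,x_3)$ are listed below. The bold values occur exactly at active triples.

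| $x_1$ | $x_3$ | $x_2$ a pair | $x_2=\#$ | $x_2=*$ |
|---|---|---|---|---|
| pair | pair | **0**, 1, 2 | 3, 4 | 6 |
| pair | $\#$ | **3**, 4, 5 | 6, 7 | 9 |
| pair | $*$ | 6, 7 | 6, 7 | 9 |
| $\#$ or $*$ | pair | 0, 1 | 3 | 3 |
| $\#$ or $*$ | $\#$ | 3, 4 | 6 | 6 |
| $\#$ or $*$ | $*$ | 6 | 6 | 6 |

Special changes alter the cost by $6$, and all others by at most $5$.

Form a matrix $M$ from the entries $z_0^{K(x,x')/6}$ by multiplying the entries $((s,t),*)$ by $e^{s\epsilon}$ and the entry $(*,\#)$ by $e^\eta$. Let $\Lambda$ and $\chi$ be its Perron eigenvalue and right eigenvector, and set
$$P(x'|x)=\frac{M(x,x')\chi(x')}{\Lambda\chi(x)}.$$
The factors $\Lambda$ and $\chi$ cancel when an interior symbol is changed. The activities are thus $z_0e^{s\epsilon}$ and $z_0e^{s\epsilon+\eta}$, and nonspecial changes alter $\ln P^n$ by at most $5\lambda/6+4\eta$. So A1–A3 hold. As $z_0\to1$, this source tends to the uniform memoryless source.

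*Step 2: The output law.* Fix any source satisfying A1–A3. Let $S(x)$ be the set of positions of the stars whose neighbors are the outer letters of an active triple. The skeleton of $x$ is obtained by restoring the middle letters at these positions. Let $V$ be the set of centers of active triples in the skeleton.

Active triples contain no stars, so a special change does not alter the neighbors of any other star. Given the skeleton, $S$ therefore has the hard–core law on $V$, with the activities $\mathbf z$ of the triples. Call a maximal run of $V$ a *cell*. A terminal position is followed by $\#$, so it is the last position of its cell.

We need a sensitivity bound. Suppose that two activity vectors have entries in $(0,1]$, and that their logarithms differ by at most $\beta$ in each entry. Then
$$\ln(1+r_i)\text{ and }\ln(1+r'_i)\text{ change by at most }\beta,\quad\text{and }\ln(1+o_i)\text{ by at most }3\beta/2.\tag{16}$$
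This follows from (2) by induction, because $\ln(1+e^v)$ is $\frac12$–Lipschitz for $v\le0$.

Consider a cell with $L\ge0$ ordinary positions followed by a terminal position of activity $y$. Let $r$ be the value of $r_i$ just before the terminal position. The terminal position is occupied with odds $y/(1+r)$. Define the *threshold* $\tau$ of the cell by
$$R_{L+1}(\tau)=\frac y{1+r}.\tag{17}$$
By A1, A2 and (16), the logarithm of the right side exceeds $\ln R_{L+1}(z_0)$ by an amount in $(\eta/2,3\eta/2)$. By (3), $\tau$ is unique and lies in $J$.

For $\zeta\in J$, let $Q_\zeta$ keep the law of the skeleton and use new activities $\tilde{\mathbf z}$. These equal $\zeta$ at ordinary positions, and
$$\max\Big\{\zeta,\ y\,\frac{1+R_L(\zeta)}{1+r}\Big\}$$
at terminal positions. Thus for $\zeta\le\tau$ the terminal position keeps its original occupation probability, while for $\zeta\ge\tau$ the whole cell has activity $\zeta$. By A1, A2 and (16), $|\ln(\tilde z_j/z_j)|\le4\eta$ and $\zeta\le\tilde z_j<1$ for all $j$.

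*Step 3: Optimality.* We couple $P^n$ and $Q_\zeta$ with the same skeleton, one cell at a time. Condition (14) allows us to apply Lemma 2 to any set of ordinary positions. There are three cases.

- If the cell has no terminal position, apply Lemma 2 directly.
- If it has one and $\zeta\le\tau$, give the terminal position the same state under both laws. Conditionally on that state, apply Lemma 2 to the available ordinary positions.
- If $\zeta>\tau$, first pass to $\tau$ in this way. Then apply Lemma 2 with the constant activities $\tau<\zeta$.

This coupling only adds stars, and only at positions with $\tilde z_j=\zeta$. Its expected distortion $\Delta_n$ is therefore the number $\Delta$ of Lemma 1.

Next we check the hypothesis of that lemma. A special change multiplies $Q_\zeta$ by $\tilde z_j^{\pm1}\ge\zeta$. For the other changes, write
$$\ln\frac{Q_\zeta(x)}{P^n(x)}=\sum_{j\in S}\ln\frac{\tilde z_j}{z_j}-\ln\frac{Z_V(\tilde{\mathbf z})}{Z_V(\mathbf z)}.\tag{18}$$
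Changing $x_i$ affects $S$, $V$, $\mathbf z$ and the types of the positions only within $[i-2,i+2]$. Outside this window it affects at most one entry of $\tilde{\mathbf z}$, namely the terminal entry of the cell containing $i+3$. The two expressions (18), before and after the change, thus agree once at most six positions are deleted from $S$ and $V$, with all other activities held fixed.

By (16), each deletion alters (18) by at most $4\eta+6\eta$. Changing $x_i$ therefore alters (18) by at most $120\eta$. By A3, a nonspecial interior change alters $\ln Q_\zeta$ by at most
$$0.9\lambda+120\eta<\lambda-3\eta<\ln(1/\zeta).$$
Changes at the two ends have a bounded effect, so Lemma 1 applies.

The *type* $\kappa$ of a cell is the skeleton word on the cell and its two bordering positions. Let $w_\kappa$ be the probability that a cell of type $\kappa$ starts at a given position of the stationary source. Every word formed by overlapping ordinary triples and then a terminal triple has $w_\kappa>0$, since it may follow a $\#$. Cell lengths have exponential tails, because the source sequence avoids $**$ within a cell. Hence
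$$\Delta_n\to D_\zeta:=\sum_\kappa w_\kappa\,[m_\kappa(\zeta)-m^0_\kappa],$$
where $m_\kappa(\zeta)$ and $m^0_\kappa$ are the mean numbers of stars in the cell under $Q_\zeta$ and $P^n$.

Each summand is nonnegative by the coupling, and is positive if the cell has an ordinary position, since the two laws then differ. Thus $D_\zeta>0$. Combining (7) with $H(Q_\zeta)\le n\gamma_n(\Delta_n)$, we find that $H(Q_\zeta)/n\to\gamma(D_\zeta)$ and
$$\gamma(D)\le\gamma(D_\zeta)+(D-D_\zeta)\ln(1/\zeta)\qquad\text{for all }D.\tag{19}$$

*Step 4: Every threshold gives a phase transition.* Let $N$ be the number of stars in a cell, and let $\xi$ be the indicator that its terminal position is occupied. The function $m_\kappa$ is continuous. Its derivative in $\ln\zeta$ is $E\,\mathrm{Var}(N|\xi)$ below the threshold. It is $\mathrm{Var}(N)$ above the threshold, and also in cells without a terminal position.

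At the threshold, this derivative jumps upward by
$$\mathrm{Var}(E[N|\xi])=\mathrm{Var}(\xi)\,\big(\partial R_{L+1}(\tau)\big)^2>0.$$
All these derivatives are bounded by the squared length of the cell, so the one–sided derivatives of $D_\zeta$ may be taken termwise. They are finite and positive. They differ at every threshold, because all the jumps have the same sign.

In particular, $\zeta\mapsto D_\zeta$ is continuous and strictly increasing on $J$. By (19) and concavity, $\gamma'(D_\zeta)=\ln(1/\zeta)$. Inverting $\zeta\mapsto D_\zeta$ shows that $D_\tau$ is a phase transition for every threshold $\tau$.

*Step 5: The set of thresholds.* In case (a) there is one ordinary activity $z$ and one terminal activity $y$. Equation (17) reads
$$R_{L+1}(\tau)/R_{L+1}(z)=y/z.$$
Fix $\tau\in J$ and put $q=q(\tau)$, so that $|q|>|q(z)|$. Since $R_k=uF_k/F_{k+1}$, equation (11) gives
$$R_k(\tau)/R_k(z)=C\,[1-(1-q)q^k(1+o(1))]$$
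for a constant $C>0$. This sequence tends to $C$ and differs from $C$ for all large $k$, so it takes each value only finitely often. Each $\tau$ is thus the threshold for only finitely many $L$. There are therefore infinitely many thresholds, which proves (a).

In case (b), let $I=\{r_*e^v:|v|\le3\epsilon/2\}$. Any active triple can be extended one letter to the left to form an ordinary triple, whose first label $s$ we may choose. Given $r_*e^v\in I$, choose $s$ with $|v-s\epsilon|\le\epsilon/2$, and let $z$ be the activity of the new triple. By A1 and (15), there is a $v'$ with $|v'|\le3\epsilon/2$ and $\psi(v')=\ln(z/z_0)-v$. Equivalently,
$$r_*e^v=\frac z{1+r_*e^{v'}}.$$

Fix a terminal triple, of activity $y$, and any $\bar r\in I$. Iterating this choice $L$ times from $\bar r$ gives a cell with $L$ ordinary positions, on which the recursion (2) would end at $\bar r$ if it started from a suitable point of $I$. It actually starts from $0$. However, each map $r\mapsto z/(1+r)$ contracts by a factor at most $z_0e^{2\epsilon}<1$. So the value $r$ in (17) tends to $\bar r$ as $L\to\infty$.

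Finally, $R_k(u)$ converges uniformly on $J$ to the positive root of $R(1+R)=u$. The thresholds of these cells therefore tend to
$$\frac y{1+\bar r}\Big(1+\frac y{1+\bar r}\Big).$$
As $\bar r$ ranges over $I$, these limits fill a nondegenerate interval. The thresholds are dense in it, and Step 4 gives (b). ∎
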